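# SELF-CONFIRMING ERROR MODELS IN HIGH-DIMENSIONAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

The residuals of a maximum likelihood fit are biased toward the assumed error law. We ask when this bias reproduces a false law completely. We consider $p\to\infty$ covariates with $p/n\to0$, independent sub-Gaussian coordinates and a smooth error density with Fisher information $I$. The assumed density differs from the true one by a ripple of relative size $\sqrt{p/n}$ and frequency $O(\sqrt{n/p})$. To first order, the residuals transmit the ripple through a Fourier multiplier, which we determine. In this class a false model is reproduced to first order if and only if the ripple is a pure tone, its frequency is at least $\sqrt{nI/p}$, and its amplitude lies in an explicit set. For $p^3/n\to\infty$, joint maximum likelihood over a correctly specified cosine series with $O(\sqrt{n/p})$ terms selects such a model once the series passes this frequency. Its loss then jumps from the information bound to twice the bound, and we compute it exactly beyond the jump.

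*AMS subject classifications.* Primary 62G30; secondary 62J05, 62G20.

*Key words and phrases.* Residuals, misspecification, increasing dimension, adaptive estimation, spherical spin glass.

## 1. Introduction

A likelihood analysis of a linear model assumes an error law, and the assumption is usually checked on the residuals. Mammen (1996) showed that this check is partly circular. With $p$ parameters, the residual distribution is pulled toward the assumed law by an amount of order $p/n$. For a fixed wrong law and $p/n\to0$, the pull covers a vanishing fraction of the distance from the truth. This paper asks whether it can cover the whole distance. We call a false model with this property *self-confirming*.

Such models exist. We classify them among the densities that differ from the truth by a ripple of size $\sqrt{p/n}$ and frequency $O(\sqrt{n/p})$, for random designs with independent coordinates. The classification rests on an expansion of the residual distribution in which the bias depends nonlinearly on the assumed model. Self-confirming models also arise without being put in by hand. The obvious response to Mammen's warning is to estimate the error density together with the regression parameter. We show that this leads to a self-confirming model when a cosine series for the density is long enough.

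Expansions of the residual empirical process with increasing $p$ are due to Portnoy (1986), Mammen (1996) and Chen and Lockhart (2001). For $p$ proportional to $n$, convex criteria are treated in El Karoui et al. (2013) and Donoho and Montanari (2016), and the landscapes of nonconvex ones in Maillard, Bonnaire and Biroli (2026). Our criteria are nonconvex and change with $n$. For fixed $p$, adaptation to an unknown error density is possible [Bickel (1982)], and sieve maximum likelihood is efficient [Ding and Nan (2011)]. For increasing dimension, Andresen and Spokoiny (2014) give conditions for efficiency of profile estimators, and Compton and Schramm (2026) obtain adaptive rates up to logarithmic factors. These papers do not consider self-confirmation or the exact loss that it causes.

Our proofs reduce the likelihood to a Gaussian random potential in a parabolic well. That model, its instability and its one-step replica symmetry breaking solution are known from Fyodorov and Sommers (2007); see Klimovsky (2012) for a rigorous variational formula. We use the ground state formula of Chen and Sen (2017), also obtained by Jagannath and Tobasco (2017). The new parts are the reduction, the expansion of the residual distribution, the classification and its consequences for estimation.

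The expansion and the classification are stated in Section 2 and discussed in Section 3. Section 5 treats joint maximum likelihood. Sections 4, 6 and 7 contain the proofs.

## 2. Residuals under a false error model

We observe
$$Y_i=X_i^T\theta+\varepsilon_i,\qquad i=1,\dots,n,$$
where the errors are i.i.d. with density $f$ and distribution function $F$. We make three standing assumptions.

**(A1)** The $X_i\in\mathbb R^p$ are i.i.d. and independent of the errors. Their coordinates are independent and uniformly sub-Gaussian, with mean 0 and variance 1.

Invertible linear images of such designs are covered too, if $|\hat\theta-\theta|^2$ is read as the prediction loss.

**(A2)** $f=e^{-\rho}$ is fixed, $\rho''$ and $\rho'''$ are bounded, and $E|\rho(\varepsilon)|<\infty$.

This includes the normal, logistic and Student laws.

**(A3)** $p\to\infty$ and $p/n\to0$.

Put $\psi=\rho'$, $I=E\psi(\varepsilon)^2$ and
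$$\sigma^2=\frac p{nI}.$$
Thus $\sigma^2$ is the information bound for $|\hat\theta-\theta|^2$. Write $\langle k,l\rangle=Ek(\varepsilon)l(\varepsilon)$ and $\|k\|^2=\langle k,k\rangle$. For a twice continuously differentiable $k$ with $Ek(\varepsilon)=0$, let
$$N(k)=\max\big\{\|k\|,\ \sigma\|k'\|,\ \sigma^2\|k''\|,\ \sigma^{1/2}\|k\|_\infty,\ \sigma^{3/2}\|k'\|_\infty\big\}.$$
A deterministic sequence $k_n$ of such functions is *admissible* if $N(k_n)=O(1)$. Admissible functions may oscillate at frequencies of order $1/\sigma$, and they may be concentrated on intervals as short as $\sigma$.

The statistician assumes the error density
$$g_\gamma=\frac{fe^{\varphi}}{Ee^{\varphi(\varepsilon)}},\qquad \varphi=\sqrt{p/n}\;\gamma,$$
with distribution function $G_\gamma$. The estimator $\hat\theta$ maximizes $\sum_i\log g_\gamma(Y_i-X_i^T\tau)$ over $\tau\in\mathbb R^p$. Throughout, a maximizer is any measurable choice that comes within $o_P(p)$ of the supremum. We write $\hat F_n$ and $\tilde F_n$ for the empirical distribution functions of the residuals and of the errors.

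Let $k^\circ=k\sqrt f$, and let $\mathcal F$ denote the Fourier transform. For a function $m$ on $[0,\infty)$, put
$$\langle \gamma,k\rangle_m=\frac1{2\pi}\int m(\sigma^2\xi^2)\,\mathcal F\gamma^\circ(\xi)\,\overline{\mathcal Fk^\circ(\xi)}\,d\xi .$$
The *spectrum* of $\gamma$ is the measure $\mu_\gamma$ on $[0,\infty)$ defined by $\int m\,d\mu_\gamma=\langle\gamma,\gamma\rangle_m$. Its mass is $\|\gamma\|^2$, and its variable $a=\sigma^2\xi^2$ is a squared frequency.

**(A4)** $\gamma=\gamma_n$ is admissible and $\mu_{\gamma_n}\to\mu$ weakly.

We call the model *false* if $\mu\ne0$. Then $n$ times its Kullback–Leibler divergence from $f$ is of order $p$, so the errors themselves would refute it.

Let $\mathcal V$ be the set of concave nondecreasing functions $v:(0,\infty)\to(0,1]$. Put $m_v(0)=0$ and
$$m_v(a)=a\int_0^\infty v(w/a)e^{-w}dw,\qquad c(v)=\int_0^\infty\Big(\frac1{v(w)}-1\Big)dw,$$
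$$\mathcal P(\mu,v)=\int m_v\,d\mu+c(v),\qquad \mathcal J(\mu)=\min_{v\in\mathcal V}\mathcal P(\mu,v).$$
We will see that the minimizer $v_\mu$ exists and is unique.

**THEOREM 1.** *Assume (A1)–(A4). Put $m=m_{v_\mu}$ and $s(\mu)=\int m\,d\mu-c(v_\mu)$.*

(i) *For every admissible sequence $k_n$,*
$$\sqrt{n/p}\int k_n\,d(\hat F_n-F)=\langle\gamma_n,k_n\rangle_m+o_P(1).\tag{2.1}$$
*This holds uniformly over the functions with $N(k)\le1$ in any deterministic linear space of dimension $o(p)$.*

(ii) *$|\hat\theta-\theta|^2/\sigma^2\to1+s(\mu)$ in probability.*

(iii) *For every fixed $\ell$ with bounded first three derivatives,*
$$\int\ell\,d(\hat F_n-\tilde F_n)=\tfrac12\sigma^2\big(s(\mu)-1\big)E\ell''(\varepsilon)+o_P(\sigma^2).$$

(iv) *$m(a)\equiv a$ if and only if $\int a^2d\mu\le1$.*

For comparison, expanding the exponential gives
$$\sqrt{n/p}\int k_n\,d(G_{\gamma_n}-F)=\langle\gamma_n,k_n\rangle+o(1).\tag{2.2}$$
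We call the model **self-confirming** if, for every admissible sequence $k_n$,
$$\int k_n\,d(\hat F_n-G_{\gamma_n})=o_P\big(\sqrt{p/n}\big).\tag{2.3}$$
The residuals then agree with the assumed law on the scale that separates it from the truth.

The classification involves two explicit functions. For $z>0$, let $q=q(z)\in(0,1)$ solve
$$\frac1z-\frac1{e^z-1}=\frac{q(q-1-\log q)}{(1-q)^2},\tag{2.4}$$
and define $\alpha(z)$ by
$$\frac1{\alpha(z)}=q+(1-q)\frac{1-e^{-z}}z .$$
The solution $q$ is unique, and $\alpha$ increases from 1 to $\infty$ (see Section 6). For $a=\alpha(z)>1$, put
$$B(a)=\frac{z}{a^2q(1-e^{-z})},\qquad S(a)=\frac za\Big(1+\frac1{q(e^z-1)}\Big).$$

**THEOREM 2.** *Assume (A1)–(A4) and $\mu\neq0$. The model is self-confirming if and only if $\mu$ is a single atom $b\delta_a$ with either*

(a) *$a=1$ and $0<b\le1$, or*

(b) *$a>1$ and $b=B(a)$.*

*In case (a), $s(\mu)=b$. In case (b), $s(\mu)=S(a)$. Moreover, $S(a)>1$ for all $a>1$, and $S(a)\to1$ both as $a\downarrow1$ and as $a\to\infty$.*

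## 3. Discussion of the expansion

The multiplier in Theorem 1 has two regimes.

CASE 1 ($\int a^2d\mu\le1$). Here (2.1) reads
$$\int k\,d(\hat F_n-F)=\sigma^2\langle\varphi',k'\rangle+o_P(\sigma).$$
One obtains the same expression by formally inserting $\chi=(\psi-\varphi')/I$ into the bias term $(p/n)f\chi$ of Mammen (1996). His theorem does not cover this choice, because $\chi'$ is not bounded uniformly in $n$. Part (iv) gives the exact range in which his multiplier survives. Frequencies below $1/\sigma$ are damped and frequencies above $1/\sigma$ are amplified.

CASE 2 ($\int a^2d\mu>1$). Now $m(a)<a$ for all $a>0$, so the response saturates. A model confirms itself when amplification and saturation balance. The function $m$ is strictly increasing, so they can balance at only one frequency.

For an example, let $A$ be bounded with two bounded continuous derivatives, and let $EA(\varepsilon)^2=2b$. The density
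$$g(x)\propto f(x)\exp\Big\{\sqrt{p/n}\;A(x)\cos\big(\sqrt a\,x/\sigma+x_0\big)\Big\}$$
has limiting spectrum $b\delta_a$. For $(a,b)$ as in Theorem 2 it is self-confirming, whatever the envelope $A$ and the phase $x_0$. Two analysts who assume different ripples of this kind will each find their own ripple in the same data. Some rounded values are as follows.

| $a$ | $1+$ | 1.17 | 1.58 | 3.13 | 6.36 |
|---|---|---|---|---|---|
| $B(a)$ | 1 | 1.91 | 2.59 | 3.54 | 4.39 |
| relative loss $1+S(a)$ | 2 | 2.68 | 2.83 | 2.59 | 2.39 |

For $\mu=0$, part (iii) is a weak form of the bias $-\sigma^2f'/2$ that Mammen found under a correct model. In case (b) of Theorem 2 this smooth bias has the opposite sign.

The results have three limits. The classification is within the class (A4). The remainder in (2.3) may exceed $n^{-1/2}$, so we do not claim that a test of fixed level accepts the false model. Finally, the results concern global maximizers, and we do not study how to compute them.

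## 4. Proof of Theorem 1

On the scale $\sigma$, the log-likelihood is a parabola plus a random field. We replace the field by a Gaussian one and evaluate its maximum. The residual distribution is then read off by perturbing $\gamma$.

Below, $C$ and $c$ are positive constants that may change, and $\|\cdot\|_2$ is the Lebesgue $L^2$ norm. The symbol $L_n$ denotes a deterministic linear space of centered functions with $N<\infty$, of dimension $o(p)$.

**Step 1. Preliminaries.** Taylor's formula gives $f(y)e^{x\psi(y)}\le f(y-x)e^{Cx^2}$, so $\psi(\varepsilon)$ is sub-Gaussian. Hence $f'$ and $f''$ are integrable, $E\psi'(\varepsilon)=I$, and $\rho$ is bounded below and tends to infinity in both directions.

Since $\|\sqrt f(\cdot+x)-\sqrt f\|_2\le\sqrt I|x|/2$, every bounded $k$ satisfies
$$\|k(\cdot-x)\sqrt f-k^\circ(\cdot-x)\|_2\le C|x|\,\|k\|_\infty.\tag{4.1}$$
The second derivative of $x\mapsto Ek(\varepsilon-x)$ is $E[k(\varepsilon-x)(\psi^2-\psi')(\varepsilon)]$. For centered $k$, (4.1) and $EX=0$ therefore give
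$$|Ek(\varepsilon-X^Tu)|\le C|u|^2\big(\|k\|+|u|\,\|k\|_\infty\big).\tag{4.2}$$
Differentiating $k^\circ$ shows that, uniformly over $N(k)\le C$,
$$\int a^jd\mu_k=\sigma^{2j}\|k^{(j)}\|^2+o(1),\qquad j=0,1,2.\tag{4.3}$$
These spectra thus lie in a weakly compact set $\mathcal M=\{\mu:\int(1+a^2)d\mu\le C\}$.

For $v\in\mathcal V$, the map $a\mapsto av(w/a)$ is concave and nondecreasing. For $a<a'$, its values at $a$ and $a'$ differ when $w$ is large. So $m_v$ is concave and strictly increasing, with $m_v(a)\le a$. In particular, it is 1-Lipschitz. It follows that $\mathcal J$ is continuous on $\mathcal M$, and that $\gamma\mapsto\mathcal J(\mu_\gamma)$ is Lipschitz for $N$ on bounded sets. Helly's theorem and Fatou's lemma give a minimizer $v_\mu$. Strict convexity of $1/v$ makes it unique.

Call $\chi$ a *score* if it is Lipschitz and $\chi(\varepsilon)$ is sub-Gaussian. Put
$$T_\chi=(np)^{-1/2}\sum_iX_i\chi(\varepsilon_i),\qquad T=T_{\psi/\sqrt I}.$$
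The variance of $T_\chi^TT_{\chi'}$ is $O(1/p)$, so $T_\chi^TT_{\chi'}\to\langle\chi,\chi'\rangle$ in probability. Define
$$\zeta_k(t)=(np)^{-1/2}\sum_i\big[k(\varepsilon_i-\sigma X_i^Tt)-Ek(\varepsilon-\sigma X^Tt)\big],\qquad H(t,\gamma)=2\zeta_\gamma(t)-|t-T|^2 .$$
For a fixed $\ell$ with bounded second derivative, put $r_\ell(y,x)=\ell(y-x)-\ell(y)+x\ell'(y)$ and
$$Q_\ell(t)=p^{-1}\sum_i\big[r_\ell(\varepsilon_i,\sigma X_i^Tt)-Er_\ell(\varepsilon,\sigma X^Tt)\big].$$

**Step 2. Fluctuation bounds.**

**LEMMA 1.** *Fix $D>0$. With probability tending to 1, for all $1\le R\le D/\sigma$, $|t|\le R$ and $k\in L_n$,*
$$|\zeta_k(t)|\le CN(k)\sqrt R\log(4R),\qquad |Q_\ell(t)|\le C\sigma R^2\log(4R).$$
*For fixed $R\ge1$ and $\eta\in(0,1)$, with probability tending to 1,*
$$|\zeta_k(t)-\zeta_k(t')|\le CN(k)\sqrt R\,\eta\log(4R/\eta)$$
*for all $k\in L_n$ and all $|t|,|t'|\le R$ with $|t-t'|\le\eta$.*

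PROOF. Let $N(k)\le1$. By (4.1), $k(\varepsilon-\sigma X^Tt)$ has second moment at most $C(1+\sigma R^2)\le CR$. It is bounded by $\sigma^{-1/2}$.

Write the increment $\Delta=k(\varepsilon-\sigma X^Tt)-k(\varepsilon-\sigma X^Tt')$ as an integral of $k'$, and apply (4.1) to $k'$ conditionally on $X$. For $j\ge2$ this gives
$$E|\Delta|^j\le j!\,CR|t-t'|^2\big(C\sigma^{-1/2}|t-t'|\big)^{j-2}.$$
The increments of $r_\ell$ have sub-exponential norm at most $C\sigma^2R|t-t'|$. By Bernstein's inequality, for $\tau\ge1$ each of the following bounds fails with probability at most $2e^{-p\tau}$:
$$|\zeta_k(t)|\le C\sqrt R\,\tau,\qquad|\zeta_k(t)-\zeta_k(t')|\le C\sqrt R|t-t'|\tau,\qquad|Q_\ell(t)-Q_\ell(t')|\le C\sigma R|t-t'|\tau.$$
A $\frac12$-net of the unit ball of $(L_n,N)$ has $e^{o(p)}$ points, so the bounds can be made uniform in $k$.

Now chain over dyadic nets of the ball $|t|\le R$, using $\tau=C\log(4R/\delta)$ at mesh $\delta\le R$, and using $Q_\ell(0)=0$. For $Q_\ell$, add $C\log(4R)$ to $\tau$. The stated bounds then fail with probability at most $C(4R)^{-p}$. Summing over dyadic $R$ completes the proof. □

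**Step 3. The local likelihood.** Put
$$\Lambda(t,\gamma)=\frac2p\sum_i\big[\log g_\gamma(\varepsilon_i-\sigma X_i^Tt)-\log f(\varepsilon_i)\big].$$

**LEMMA 2.** (i) *For fixed $R$, uniformly over $|t|\le R$ and $\gamma\in L_n$ with $N(\gamma)\le R$,*
$$\Lambda(t,\gamma)=1+H(t,\gamma)-\|\gamma\|^2+o_P(1).$$

(ii) *Let $\Gamma_n\subset L_n$ be a set on which $N(\gamma)\le C(1+\|\gamma\|)$ and $\sqrt{p/n}\|\gamma\|_\infty\le C$. For every $A$ there is an $R$ such that, with probability tending to 1, $\Lambda(t,\gamma)<-A$ whenever $\gamma\in\Gamma_n$ and $\max(|t|,\|\gamma\|)>R$.*

PROOF. With $u=\sigma t$ and $\varphi=\sqrt{p/n}\,\gamma$, we have exactly
$$\tfrac12\Lambda=t^TT+\zeta_\gamma(t)-Q_\rho(t)-(n/p)\mathcal K,$$
$$\mathcal K=Er_\rho(\varepsilon,X^Tu)-E\varphi(\varepsilon-X^Tu)+\log Ee^{\varphi(\varepsilon)}.$$
The first term of $\mathcal K$ is $I|u|^2/2+O(|u|^3)$, and the second is bounded in (4.2). The third is $(\frac12+o(1))\|\varphi\|^2$ when $\|\varphi\|_\infty\to0$. Together with Lemma 1, this proves (i).

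On $\Gamma_n$ the third term is at least $c\|\varphi\|^2$. Hence, for some $\delta>0$ and all $|u|\le\delta$,
$$\mathcal K\ge c(|u|^2+\|\varphi\|^2).\tag{4.4}$$
The quantity $\mathcal K$ is a Kullback–Leibler divergence, so it dominates the squared Hellinger distance. With an independent copy $X'$ of $X$,
$$\mathcal K\ge E\|\sqrt f(\cdot+X^Tu)-\sqrt{g_\gamma}\|_2^2\ge\tfrac14E\|\sqrt f(\cdot+(X-X')^Tu)-\sqrt f\|_2^2.$$
By the Paley–Zygmund inequality, this is bounded away from 0 for $|u|\ge\delta$. So (4.4) holds for $|u|\le D$, for any fixed $D$. In that range Lemma 1 gives, with $R=\max(1,|t|)$,
$$\tfrac12\Lambda\le2R+C(1+\|\gamma\|)\sqrt R\log(4R)+o(1)R^2-c(|t|^2+\|\gamma\|^2).$$
This proves (ii) for $|u|\le D$.

For the remaining range, apply Paley–Zygmund again. There is a $c_0>0$ such that, for each $A_1$ and all large $D$, we have $P(|\varepsilon-X^Tu|>A_1)\ge2c_0$ whenever $|u|>D$. These events form a class of VC dimension $O(p)$. So, with probability tending to 1, at least $c_0n$ residuals exceed $A_1$ in absolute value for every such $u$. Now $\varphi$ is bounded, $\rho$ is bounded below, and $n^{-1}\sum\rho(\varepsilon_i)\to E\rho(\varepsilon)$. Since $\rho\to\infty$, a large $A_1$ gives $\Lambda\le-n/p$. □

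**Step 4. The Gaussian problem.** We use three facts about Gaussian processes.

- **(G1)** If the variances are $O(1/p)$, the supremum deviates from its mean by more than $\delta$ with probability at most $2e^{-c\delta^2p}$.
- **(G2)** Let $V$ be a field on a ball of radius $R$ in $\mathbb R^p$ with $L^2$ increments at most $C|t-t'|$. By Dudley's bound, the expected oscillation of $p^{-1/2}V$ at scale $\eta$ is at most $C\eta\sqrt{\log(4R/\eta)}$.
- **(G3)** If two Gaussian vectors in $\mathbb R^M$ have equal means, and covariances that differ entrywise by at most $\delta$, their expected maxima differ by at most $2\sqrt{\delta\log M}$ [Chatterjee (2005)].

We also use Theorem 1 of Chen and Sen (2017), in the following form. Let $\Xi(r)=\sum_{j\ge0}\Xi_jr^j$, with $\Xi_j\ge0$ and $\sum2^j\Xi_j<\infty$. Let $V$ be the centered Gaussian field on the unit sphere of $\mathbb R^p$ with covariance $\Xi(t^Tt')$. Then
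$$\lim_{p\to\infty}\frac{2E\max V}{\sqrt p}=\inf_h\Big\{\Xi'(0)h(0)+\int_0^1\Big(\Xi''h+\frac1h\Big)dr\Big\},\tag{4.5}$$
where $h$ runs over the positive, continuous, concave, nonincreasing functions on $[0,1]$. In their notation, $h(r)=L-\int_0^r\alpha$. They have a deterministic external field of squared strength $\Xi'(0)$ in place of our linear term. The two are equivalent by rotation invariance and the law of large numbers. The constant term does not affect the expectation.

Let $V_\mu$ be the centered Gaussian field on $\mathbb R^p$ with covariance $\int e^{-a|t-t'|^2/2}\mu(da)$.

**LEMMA 3.** *For $\mu\in\mathcal M$ and $R^2\ge4\int a\,d\mu$,*
$$\lim_{p\to\infty}E\sup_{|t|\le R}\big\{2p^{-1/2}V_\mu(t)-|t|^2\big\}=\mathcal J(\mu).$$

PROOF. The Sudakov–Fernique comparison with a linear field gives
$$p^{-1/2}E\sup_{|t|^2\le y}V_\mu(t)\le\Big(y\int a\,d\mu\Big)^{1/2}.\tag{4.6}$$
Apply this to the part of $\mu$ above a large level. By continuity of $\mathcal J$, we may then assume that $\mu$ has compact support.

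On the sphere $|t|^2=y$, (4.5) applies with $\Xi(r)=\int e^{-ay(1-r)}\mu(da)$. Substitute $h(r)=v(y(1-r))/y$, and extend $v$ as a constant beyond $y$. The right side of (4.5) becomes
$$\inf_v\Big\{\int m_v\,d\mu+\int_0^y\frac{dw}{v(w)}\Big\}.$$
We may let $v$ run over all bounded concave nondecreasing functions on $[0,\infty)$ with $v(0)>0$, because stopping $v$ at $y$ can only lower $m_v$.

By (G1) and (G2) on a finite grid of radii, the limit in the lemma equals
$$\sup_{0\le y\le R^2}\ \inf_v\Big\{\int m_v\,d\mu+\int_0^y\Big(\frac1v-1\Big)dw\Big\}.$$
By (4.6), this value does not depend on $R$. The expression in braces is continuous and concave in $y$, and convex in $v$. By the minimax theorem [Fan (1953)], the value is
$$\inf_v\Big\{\int m_v\,d\mu+\int_0^{R^2}\Big(\frac1v-1\Big)_+dw\Big\}.$$
Trying $v_\mu+\delta$ with $\delta\downarrow0$ shows that this is at most $\mathcal J(\mu)$. Conversely, replace near-minimizers $v$ by $\min(v,1)$ and let $R\to\infty$. Helly's theorem and Fatou's lemma show that the value is at least $\mathcal J(\mu)$. □

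**Step 5. Gaussian replacement.** We use Lindeberg's method with a smoothed maximum, as in Chatterjee (2006) and Chernozhukov, Chetverikov and Kato (2014).

**LEMMA 4.** *Let $\chi$ be a score, and let $\Gamma_n\subset L_n$ be nonempty deterministic sets on which $N\le A$. For every sufficiently large $R$,*
$$\sup_{\gamma\in\Gamma_n}\Big[\sup_{|t|\le R}\big\{2\zeta_\gamma(t)-|t-T_\chi|^2\big\}-\mathcal J(\mu_\gamma)\Big]\to0\quad\text{in probability.}$$

PROOF. *(a) Replacement of the summands.* By Lemma 1 and Step 1, we may restrict $t$ and $\gamma$ to $\eta$-nets, at a cost that vanishes as $\eta\to0$. The nets have $e^{O(p)}$ and $e^{o(p)}$ points, respectively. We may also replace $|T_\chi|^2$ by $\|\chi\|^2$. The expression becomes
$$\max_j\Big\{(np)^{-1/2}\sum_iU_i(j)+c_j\Big\},\qquad j=(t,\gamma),$$
where $c_j=-|t|^2-\|\chi\|^2-\mathcal J(\mu_\gamma)$ and the $U_i$ are independent copies of
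$$U(j)=2\big[\gamma(\varepsilon-\sigma X^Tt)-E\gamma(\varepsilon-\sigma X^Tt)\big]+2\chi(\varepsilon)X^Tt.$$
The first term is $O(\sigma^{-1/2})$ and has bounded variance. The second is sub-exponential. Hence $EU(j)^4\le C/\sigma$.

Let $\Phi(x)=\beta^{-1}\log\sum_je^{\beta(x_j+c_j)}$ with $\beta=Kp$. It is within $C_\eta/K$ of the maximum. Let $\pi_j(x)=\partial_j\Phi(x)$, and let $\phi$ have three bounded derivatives. The third derivative of $\phi\circ\Phi$ at $x$ in direction $y$ is at most $C\beta^2\sum_j\pi_j(x)|y_j|^3$. For $0\le\tau\le1$, Jensen's inequality gives
$$\pi_j(x+\tau y)\le\pi_j(x)\sum_l\pi_l(x)e^{\beta(|y_j|+|y_l|)}.$$
Replace the $U_i$, one at a time, by Gaussian vectors with the same covariance. By Hölder's inequality with exponents $4/3$ and $4$,
$$E|U(j)|^3e^{K\sqrt{p/n}(|U(j)|+|U(l)|)}\le C\sigma^{-3/4}.$$
The same bound holds for the Gaussian vectors. The total change in $E\phi(\Phi)$ is therefore at most
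$$Cn\beta^2(np)^{-3/2}\sigma^{-3/4}=O(\sigma^{1/4}).$$
As $K$ is arbitrary, it suffices to treat the Gaussian maximum. The net for $\gamma$ has $e^{o(p)}$ points. So by (G1) it suffices to compute the expected maximum over $t$ along an arbitrary sequence $\gamma=\gamma_n\in\Gamma_n$. Passing to a subsequence, assume $\mu_{\gamma_n}\to\mu$.

*(b) The covariance.* By (4.1) and Plancherel's formula, uniformly on the ball,
$$E\gamma(\varepsilon-\sigma X^Tt)\gamma(\varepsilon-\sigma X^Tt')=\int E\cos\big(\sqrt a\,X^T(t-t')\big)\mu_\gamma(da)+o(1).\tag{4.7}$$
The means are $o(1)$ by (4.2). Since $(\chi f)'$ is integrable,
$$E\gamma(\varepsilon-x)\chi(\varepsilon)=\langle\gamma,\chi\rangle+O(\sigma^{-1/2}|x|).$$
As $EX=0$, the two terms of $U$ have cross-covariance $O(\sigma^{1/2})$.

Let $W$ be the stationary centered Gaussian field whose covariance is the integral in (4.7). Its $L^2$ increments are at most $C|t-t'|$. Let $T^*$ be independent of $W$, with independent $N(0,\|\chi\|^2/p)$ coordinates. By (G2) and (G3), it remains to show that
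$$E\sup_{|t|\le R}\big\{2p^{-1/2}W(t)-|t-T^*|^2\big\}\to\mathcal J(\mu).$$
Condition on $T^*$ and shift $t$ by $T^*$, using stationarity. With probability tending to 1, the shifted ball lies between the centered balls of radii $R\pm(\|\chi\|+1)$. All the suprema involved are bounded in $L^2$. So it is enough to prove the limit with $T^*=0$, for every large $R$.

*(c) Removal of the design.* Let $\mathcal D=\{t:|t|\le R,\ \max_j|t_j|\le p^{-1/4}\}$. Every point of the ball can be written as $t_1+t_2$ with disjoint supports, where $t_1\in\mathcal D$ and $t_2$ has at most $R^2\sqrt p$ nonzero coordinates. Then $|t_1+t_2|\ge|t_1|$, and the vectors $t_2$ have an $\eta$-net of $e^{o(p)}$ points.

For each fixed $t_2$, stationarity shows that $\sup_{t_1\in\mathcal D}\{2p^{-1/2}W(t_1+t_2)-|t_1|^2\}$ has the same law as for $t_2=0$. By (G1) and (G2), restricting $t$ to $\mathcal D$ thus changes the expected supremum by $o(1)$. The same holds for $V_\mu$.

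On $\mathcal D$, Lindeberg's central limit theorem shows that the covariances of $W$ and $V_\mu$ differ by $o(1)$ uniformly. Now (G2), (G3) and Lemma 3 finish the proof. □

**Step 6. Perturbation.**

**LEMMA 5.** *Let $\hat t$ and $\hat\gamma\in L_n$ be random, with $|\hat t|\le A$ and $N(\hat\gamma)\le A$ with probability tending to 1. Suppose that, for a fixed $v\in\mathcal V$,*
$$H(\hat t,\hat\gamma)\ge\mathcal P(\mu_{\hat\gamma},v)-o_P(1).\tag{4.8}$$
*Put $m=m_v$. Then, uniformly over $k\in L_n$ with $N(k)\le1$, and for every score $\chi$,*
$$\zeta_k(\hat t)=\langle\hat\gamma,k\rangle_m+o_P(1),\qquad \hat t^TT_\chi=\langle\psi,\chi\rangle/\sqrt I+o_P(1),$$
$$|\hat t|^2=1+\langle\hat\gamma,\hat\gamma\rangle_m-c(v)+o_P(1).$$

PROOF. Fix $b\in[-1,1]$. Lemma 4 and $\mathcal J\le\mathcal P(\cdot,v)$ give
$$H(\hat t,\hat\gamma+bk)\le\mathcal P(\mu_{\hat\gamma+bk},v)+o_P(1),$$
uniformly in $k$. Subtracting (4.8) yields
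$$2b\zeta_k(\hat t)\le2b\langle\hat\gamma,k\rangle_m+Cb^2+o_P(1).$$
Small $b$ of both signs give the first claim.

Next apply Lemma 4 to the score $\psi/\sqrt I+b\chi$. With (4.8) this gives $|\hat t-T-bT_\chi|^2\ge|\hat t-T|^2-o_P(1)$. Hence $(\hat t-T)^TT_\chi\to0$ in probability, which is the second claim. In particular, $|\hat t|^2=1+|\hat t-T|^2+o_P(1)$.

The case $b=0$ shows that (4.8) is an equality up to $o_P(1)$. Solve it for $|\hat t-T|^2$ and use the first claim for $\hat\gamma$. This gives the third claim. □

We now prove (i)–(iii). Let $L_n$ be spanned by $\gamma_n$ and the test functions, and put $\hat t=(\hat\theta-\theta)/\sigma$. By Lemma 2, $\hat t$ lies in a fixed ball with probability tending to 1, and it maximizes $H(\cdot,\gamma_n)$ up to $o_P(1)$ on every large ball. Lemma 4 with $\Gamma_n=\{\gamma_n\}$ gives (4.8) for $v=v_\mu$.

By (4.2), $\int k\,d(\hat F_n-F)=\sqrt{p/n}\,\zeta_k(\hat t)+O_P(\sigma^2)$. So Lemma 5 proves (i) and (ii). For (iii), Lemma 1 gives
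$$\int\ell\,d(\hat F_n-\tilde F_n)=-\sigma^2\sqrt I\;\hat t^TT_{\ell'}+\tfrac12\sigma^2|\hat t|^2E\ell''(\varepsilon)+o_P(\sigma^2).$$
Now use Lemma 5 and $\langle\psi,\ell'\rangle=E\ell''(\varepsilon)$.

**Step 7. Proof of (iv).** Put $\Omega(w)=\int a^2e^{-aw}\mu(da)$, so that $\int m_v\,d\mu=\int v\,\Omega\,dw$. If $c(\tilde v)<\infty$, then $1-\tilde v$ is convex and tends to 0. Hence
$$1-\tilde v(w)=\int(x-w)_+\,\nu_{\tilde v}(dx)$$
for a measure $\nu_{\tilde v}\ge0$. Let $v\in\mathcal V$ be bounded away from 0 and eventually equal to 1. Convexity of $1/v$ gives
$$\mathcal P(\mu,\tilde v)-\mathcal P(\mu,v)\ge\int M\,d\nu_{\tilde v}-\int M\,d\nu_v,\qquad M(x)=\int_0^x(x-w)\big(v^{-2}-\Omega\big)(w)\,dw.\tag{4.9}$$
So $v=v_\mu$ whenever $M\ge0$ and $M$ vanishes on the support of $\nu_v$.

Take $v\equiv1$. If $\Omega(0)\le1$, then $M\ge0$. If $\Omega(0)>1$, then $M(x)<0$ for small $x$, and $1-\delta(x-w)_+$ improves on $v$ for small $\delta$. Finally, $m_v(a)=a$ holds for some $a>0$ only if $v\equiv1$. □

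## 5. Joint maximum likelihood

We now let the data choose the error density. Let $(\hat\theta,\hat\gamma)$ maximize $\sum_i\log g_\gamma(Y_i-X_i^T\tau)$ over $\tau\in\mathbb R^p$ and $\gamma\in\Gamma_n$. The true density belongs to the fitted family.

**(A5)** $\mathcal S_n$ is a linear space of centered functions, of dimension $o(p)$, on which $N(k)\le C\|k\|$. The set $\Gamma_n$ satisfies
$$\{\gamma\in\mathcal S_n:\sqrt{p/n}\|\gamma\|_\infty\le1/C\}\subset\Gamma_n\subset\{\gamma\in\mathcal S_n:\sqrt{p/n}\|\gamma\|_\infty\le C\}.$$

**(A6)** $\sigma^2\max_{k\in\mathcal S_n}\|k'\|^2/\|k\|^2\to\lambda<\infty$. If $\lambda>1$, there are $k_n\in\mathcal S_n$ with $\mu_{k_n}\to\delta_\lambda$.

The classical example is Neyman's correction of a working model. Let $G_0$ have a positive, bounded density $g_0$ with a bounded continuous derivative. Fit the densities proportional to
$$g_0(x)\exp\{P(G_0(x))\},\qquad P(y)=\sum_{j=0}^d\beta_j\cos(\pi jy),\qquad\|P\|_\infty\le A.$$
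Suppose that $f=g_0\exp\{P_0(G_0)\}$ for a fixed cosine polynomial $P_0$ with $\|P_0\|_\infty<A$. We check in Section 7 that (A5) and (A6) hold if $p^3/n\to\infty$, $d\to\infty$ and
$$\pi^2d^2\|g_0\|_\infty^2\,\frac p{nI}\to\lambda .$$
For normal errors and the correct normal working model, $\lambda=1$ corresponds to only $d\approx0.8\sqrt{n/p}$ terms.

Write $\hat I$ for the Fisher information of the fitted density $g_{\hat\gamma}$. The limits in the next theorem are in probability.

**THEOREM 3.** *Assume (A1)–(A3), (A5) and (A6).*

(i) *If $\lambda<1$, then $\|\hat\gamma\|\to0$, $|\hat\theta-\theta|^2/\sigma^2\to1$ and $\hat I\to I$.*

(ii) *If $\lambda>1$, then $\mu_{\hat\gamma}\to B(\lambda)\delta_\lambda$. The fitted model is self-confirming, that is, (2.3) holds with $G_{\hat\gamma}$. Furthermore,*
$$\frac{|\hat\theta-\theta|^2}{\sigma^2}\to1+S(\lambda)>2,\qquad\frac{\hat I}I\to1+\lambda B(\lambda)>2 .$$

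So the limiting loss is discontinuous at $\lambda=1$ and is not monotone beyond it. The estimator loses more than half of its efficiency, while the fitted model reports more than twice the true information. We do not treat $\lambda=1$ or $\lambda=\infty$.

**COROLLARY 1.** *In case (ii), let the design be standard normal, and choose the estimator to be regression and rotation equivariant. Then the nominal 95% interval $\hat\theta_1\pm1.96(n\hat I)^{-1/2}$ has limiting coverage below 68%.*

The failure is caused by the repeated feedback between the fit and the residuals, as the next result shows.

**COROLLARY 2.** *Under the assumptions of Theorem 3, start from an estimator of the form $\theta+n^{-1}\sum X_i\chi(\varepsilon_i)+o_P(\sigma)$, where $\chi$ is Lipschitz and $\chi(\varepsilon)$ is sub-Gaussian. Maximize the likelihood over $\gamma$ and then over $\tau$. Any fixed positive number of such rounds gives relative loss $1+o_P(1)$, for every finite $\lambda$.*

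## 6. Proof of Theorem 2

**Step 1. Reduction to one atom.** By (2.1) and (2.2), the model is self-confirming if and only if $\langle\gamma_n,k_n\rangle_{m-1}\to0$ for all admissible $k_n$. We show that this is equivalent to $m=1$ $\mu$-almost everywhere. Sufficiency follows from
$$|\langle\gamma_n,k_n\rangle_{m-1}|^2\le\int|m-1|\,d\mu_{\gamma_n}\int|m-1|\,d\mu_{k_n}.\tag{6.1}$$

For necessity, let $\kappa$ have a real, even, smooth and compactly supported Fourier transform. Put $\kappa_\sigma=\sigma^{-1}\kappa(\cdot/\sigma)$, and let $k_n$ be the centered version of $\gamma_n*\kappa_\sigma$. Apply (4.1) to $\gamma_n$ and $\gamma_n'$, and use $k_n''=\gamma_n'*\kappa_\sigma'$. This shows that $k_n$ is admissible and that $\|k_n^\circ-\gamma_n^\circ*\kappa_\sigma\|_2\to0$. Since $\int(m-1)^2d\mu_{\gamma_n}$ is bounded,
$$\langle\gamma_n,k_n\rangle_{m-1}\to\int(m(a)-1)\,\mathcal F\kappa(\sqrt a)\,\mu(da).$$
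These integrals all vanish only if $m=1$ $\mu$-almost everywhere.

Since $m$ is strictly increasing, self-confirmation therefore means that $\mu=b\delta_a$ with $m(a)=1$.

**Step 2. The minimizer for one atom.** If $ba^2\le1$, Theorem 1(iv) gives $m(a)=a$. Self-confirmation then means $a=1$, and in that case $s(\mu)=b$. This is case (a).

Now let $ba^2>1$. The two sides of (2.4) are the means of the probability densities on $[0,1]$ proportional to $e^{-zy}$ and to $(q+(1-q)y)^{-2}$. Both families have monotone likelihood ratios, and both means range over $(0,\frac12)$. Hence $q(z)$ is unique and continuous, and it decreases strictly from 1 to 0. From
$$1-\frac1{\alpha(z)}=(1-q)\Big(1-\frac{1-e^{-z}}z\Big)$$
we see that $\alpha$ increases strictly from 1 to $\infty$.

By continuity, we can choose $z$ such that
$$ba^2=\frac z{q(1-e^{-z})}.\tag{6.2}$$
Put $w_0=z/a$ and $v(w)=q+(1-q)\min(w/w_0,1)$. Here $\Omega(w)=ba^2e^{-aw}$. Equations (6.2) and (2.4) say that $v^{-2}$ and $\Omega$ have the same integral and the same first moment on $[0,w_0]$. So the function $M$ in (4.9) has double zeros at 0 and at $w_0$.

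By Rolle's theorem, $M''$ has two zeros in $(0,w_0)$. Its sign is that of the strictly convex function $e^{aw/2}-a\sqrt b\,v(w)$. It therefore has no other zeros, and its signs are $+,-,+$. Thus $M\ge0$ on the two outer intervals by convexity, and on the middle interval by concavity. By (4.9), $v=v_\mu$. Integration gives
$$m(x)=qx+(1-q)\frac{1-e^{-xw_0}}{w_0},\qquad\text{so that}\qquad m(a)=\frac a{\alpha(z)}.\tag{6.3}$$
Hence $m(a)=1$ forces $a=\alpha(z)$, and (6.2) then gives $b=B(a)$.

Conversely, let $a=\alpha(z)$ and $b=B(a)$. Then (6.2) holds and $ba^2>1$, so $m(a)=1$. This is case (b).

**Step 3. The loss.** The function $v$ is affine on $[0,w_0]$, so the matching moments give $\int_0^{w_0}v\,\Omega\,dw=\int_0^{w_0}v^{-1}dw$. Consequently,
$$s(\mu)=w_0+\int_{w_0}^\infty\Omega\,dw=\frac za+bae^{-z}=S(a).$$
With $\omega=1-e^{-z}$, this can be written as
$$S=\Big(1+\frac{1-\omega}{q\omega}\Big)\big(qz+(1-q)\omega\big).$$
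The first factor exceeds $1/\omega$ and the second exceeds $\omega$. So $S>1$.

As $z\to0$, we have $q\to1$ and $\omega\sim z$, so $S\to1$. As $z\to\infty$, (2.4) gives $q\log(1/q)\sim1/z$. Then $qz\to0$ and $e^{-z}/q\to0$, so again $S\to1$. □

## 7. Proof of Theorem 3

For $\lambda<1$ put $\mu^*=0$, and for $\lambda>1$ put $\mu^*=B(\lambda)\delta_\lambda$. Let $v^*=v_{\mu^*}$ and $m^*=m_{v^*}$, and write $|\mu|$ for total mass. In both cases $\int m^*d\mu^*=|\mu^*|$. Hence $\mathcal J(\mu^*)-|\mu^*|=c(v^*)$.

**Step 1. The limiting problem.** For $\mu\in\mathcal M$ with $\int a\,d\mu\le\lambda|\mu|$, we claim that
$$\mathcal J(\mu)-|\mu|\le\int(m^*-1)\,d\mu+c(v^*)\le c(v^*),\tag{7.1}$$
with equality throughout only for $\mu=\mu^*$.

For $\lambda<1$ this is immediate from $m^*(a)=a$. For $\lambda>1$, (6.3) shows that $m^*$ is strictly concave and strictly increasing, with $m^*(\lambda)=1$. So (7.1) follows from Jensen's inequality. Equality forces $v_\mu=v^*$ and $\mu=b\delta_\lambda$. Here $b>0$, because $v_0\equiv1$. Since $m_{v_\mu}(\lambda)=1$, Section 6 gives $b=B(\lambda)$.

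**Step 2. The estimator.** Put $\hat t=(\hat\theta-\theta)/\sigma$. Since $\Lambda(0,0)=0$, Lemma 2 shows that $|\hat t|$ and $N(\hat\gamma)$ are bounded by a constant with probability tending to 1.

Compare $\hat\gamma$ with the deterministic choice $\gamma=0$ if $\lambda<1$, and with $\gamma=\sqrt{B(\lambda)}\,k_n$ if $\lambda>1$. Both lie in $\Gamma_n$ for large $n$. Lemmas 2 and 4 give
$$c(v^*)-o_P(1)\le H(\hat t,\hat\gamma)-\|\hat\gamma\|^2\le\mathcal J(\mu_{\hat\gamma})-\|\hat\gamma\|^2+o_P(1).\tag{7.2}$$
By (4.3) and (A6), $\int a\,d\mu_{\hat\gamma}\le\lambda\|\hat\gamma\|^2+o_P(1)$. Compactness of $\mathcal M$, continuity of $\mathcal J$ and Step 1 now yield $\mu_{\hat\gamma}\to\mu^*$ in probability.

The first inequality of (7.2) then implies (4.8) with $v=v^*$. Apply Lemma 5, with $L_n$ spanned by $\mathcal S_n$ and the test function. It gives $|\hat t|^2\to1+s(\mu^*)$. Together with (4.2), (2.2) and (6.1), it also gives (2.3).

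Finally, let $\hat\varphi=\sqrt{p/n}\,\hat\gamma$. Then $\|\hat\varphi\|_\infty\to0$ and $\langle\psi,\hat\varphi'\rangle=\langle\psi^2-\psi',\hat\varphi\rangle\to0$. Hence
$$\hat I=\int(\psi-\hat\varphi')^2g_{\hat\gamma}=I+I\sigma^2\|\hat\gamma'\|^2+o_P(1)\to I\Big(1+\int a\,d\mu^*\Big).$$
For $\lambda>1$, we have $B(\lambda)=S(\lambda)+c(v^*)>1$. □

**Proof of Corollary 1.** The vector $\hat\theta-\theta$ is spherically symmetric. By Theorem 3, $\sqrt{n\hat I}(\hat\theta_1-\theta_1)$ is therefore asymptotically normal with variance $(1+S(\lambda))(1+\lambda B(\lambda))>4$. The limiting coverage is less than $P(|N(0,1)|\le0.98)<0.68$. □

**Proof of Corollary 2.** The starting point is $\tilde t=T_{\sqrt I\chi}+o_P(1)$. Evaluate Lemma 4 at $t=T_{\sqrt I\chi}$, and use Lemma 1. Uniformly over unit vectors $k\in\mathcal S_n$,
$$2b\zeta_k(\tilde t)\le\mathcal J(\mu_{bk})+o_P(1)\le Cb^2+o_P(1).$$
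So $\sup_k|\zeta_k(\tilde t)|\to0$ in probability. By Lemma 2, maximizing over $\gamma$ gives $\|\gamma\|=o_P(1)$, and then maximizing over $t$ gives $t=T+o_P(1)$. This has the form of the starting point, so the argument can be repeated. □

**Verification of the cosine example.** Let $\mathcal S_n$ consist of the centered functions $k=P(G_0)$ with $\deg P\le d$. Then $\|k\|^2=\int_0^1P^2e^{P_0}$. The usual bounds for cosine polynomials, together with $d=O(1/\sigma)$, give $N(k)\le C\|k\|$. Also $d=o(p)$, because $p^3/n\to\infty$. The inclusions in (A5) follow from $\|P_0\|_\infty<A$.

Approximate $e^{P_0/2}$ uniformly by a fixed positive cosine polynomial, and apply Bernstein's $L^2$ inequality to its product with $P$. This gives
$$\|k'\|\le(1+o(1))\,\pi d\,\|g_0\|_\infty\|k\|.$$

Conversely, take $P(y)=P_1(y)\cos(\pi(d-j)y)$, where $P_1$ is a fixed cosine polynomial of degree $j$. By the Riemann–Lebesgue lemma, the centering is negligible, and for $l=1,2$,
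$$\frac{\|k^{(l)}\|^2}{(\pi d)^{2l}\|k\|^2}\to\frac{\int P_1^2\,(g_0\circ G_0^{-1})^{2l}e^{P_0}}{\int P_1^2e^{P_0}}.$$
Let $P_1^2$ concentrate at a maximum of $g_0\circ G_0^{-1}$. A diagonal argument and (4.3) give unit vectors $k_n$ with $\int a\,d\mu_{k_n}\to\lambda$ and $\int a^2d\mu_{k_n}\to\lambda^2$. Hence $\mu_{k_n}\to\delta_\lambda$, and (A6) holds. □

## REFERENCES

ANDRESEN, A. and SPOKOINY, V. (2014). Critical dimension in profile semiparametric estimation. *Electron. J. Stat.* **8** 3077–3125.

BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

CHATTERJEE, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

CHATTERJEE, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34** 2061–2076.

CHEN, G. and LOCKHART, R. A. (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. *Ann. Statist.* **29** 748–762.

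CHEN, W.-K. and SEN, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.* **350** 129–173.

CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42** 1564–1597.

COMPTON, S. and SCHRAMM, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

DING, Y. and NAN, B. (2011). A sieve M-theorem for bundled parameters in semiparametric models, with application to the efficient estimation in a linear model for censored data. *Ann. Statist.* **39** 3032–3061.

DONOHO, D. and MONTANARI, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* **166** 935–969.

EL KAROUI, N., BEAN, D., BICKEL, P. J., LIM, C. and YU, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110** 14557–14562.

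FAN, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39** 42–47.

FYODOROV, Y. V. and SOMMERS, H.-J. (2007). Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian. *Nuclear Phys. B* **764** 128–167.

JAGANNATH, A. and TOBASCO, I. (2017). Low temperature asymptotics of spherical mean field spin glasses. *Comm. Math. Phys.* **352** 979–1017.

KLIMOVSKY, A. (2012). High-dimensional Gaussian fields with isotropic increments seen through spin glasses. *Electron. Commun. Probab.* **17** no. 17, 1–14.

MAILLARD, A., BONNAIRE, T. and BIROLI, G. (2026). Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval. arXiv:2602.17779.

MAMMEN, E. (1996). Empirical process of residuals for high-dimensional linear models. *Ann. Statist.* **24** 307–335.

PORTNOY, S. (1986). Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters. *Ann. Statist.* **14** 1152–1170.
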